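# When Do We Choose Right Although We Err? A Dichotomy for Variable Selection in Misspecified Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Logistic regression is fitted to a binary model with another response function, so that consistent selectors choose the support $t^*$ of a Kullback-Leibler projection instead of the true model $t$. We determine when the two agree. Fix any one continuous, strictly increasing response function which is not logistic, and a distribution of predictors with an exponential moment. We prove that $t^*=t$ for all values of the parameter if and only if every predictor has a linear regression on the remaining ones. The same condition is equivalent to the absence of false inclusions, of false exclusions and of sign reversals. Thus any single wrong response function, for instance the probit, is as demanding as all of them together. We also obtain the converse of Ruud's theorem for a single response function. Under an analyticity condition, almost surely with respect to the parameter no true predictor is lost, and a spurious one is added exactly when the regression of the predictors on the true ones is nonlinear. For linear non-Gaussian structural equation models and for Ising models the set $t^*$ is found explicitly.

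**Keywords** Misspecified response function · Variable selection · Logistic regression · Linear regression condition

## 1 Introduction

Suppose that a response $y\in\{0,1\}$ depends on a random vector $\mathbf x=(1,\tilde{\mathbf x})$, where $\tilde{\mathbf x}=(x_1,\dots,x_p)$, through

$$P(y=1\mid \mathbf x)=q(\beta^\top\mathbf x),\tag{1}$$

with $\beta=(\beta_0,\tilde\beta)\in R^{p+1}$ and $q:R\to(0,1)$. The fitted model uses the logistic function $\sigma(s)=e^s/(1+e^s)$ in place of $q$. The maximum likelihood estimator then converges to the Kullback-Leibler projection $\beta^*=(\beta_0^*,\tilde\beta^*)$. Put

$$t=\{0\}\cup\{j\ge1:\beta_j\ne0\},\qquad t^*=\{0\}\cup\{j\ge1:\beta^*_j\ne0\}.$$

Mielniczuk and Teisseyre [10] proved that a two-step procedure based on the Generalized Information Criterion (GIC) is consistent for $t^*$, and raised the problem of relating $t^*$ to $t$. They gave two partial answers. For monotone $q$, dependence of $y$ on the predictors forces $t^*\neq\{0\}$. If in addition $E(\tilde{\mathbf x}\mid\tilde\beta^\top\tilde{\mathbf x})$ is linear, then $t^*=t$, by Ruud's theorem [14] that $\tilde\beta^*$ is proportional to $\tilde\beta$.

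Sufficient conditions of this kind are also due to Brillinger [2] and Li and Duan [8]; see [3] for their subspace version. Kubkowski and Mielniczuk studied the two supports further in [5, 6] and treated selection of $t^*$ for $p>n$ in [7]. The negative results known to us are of two types. Some construct a special distribution of predictors for which the fit fails [5, 9]. Others obtain necessity by letting the response function range over a rich class. For example, Schultheiss and Bühlmann [15, Theorem 3] characterize the least squares coefficients which vanish for *all* transformations of the response.

In a given application, however, both the distribution of predictors and $q$ are fixed. Results of the above types leave open the possibility that a particular $q$ is harmless under much weaker conditions. For least squares this happens: a quadratic response function does not react to a nonlinearity among the predictors which is orthogonal to quadratic polynomials. For logistic regression there is a further source of possible cancellation, since the fitted function is nonlinear and adapts to $q$.

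Our main result, Theorem 1, excludes all such exceptions. For each continuous monotone $q$ and each subspace $V$, the projection preserves $V$ if and only if $q$ is logistic or the predictors have a linear regression on their component in $V$. The proof shows that an exceptional $q$ would be analytic and would solve two differential equations whose only common monotone solutions on the line are logistic. From this we derive necessary and sufficient conditions for correct selection and for Ruud's proportionality. We then describe what is selected when the conditions fail.

Section 2 collects properties of the projection. Theorem 1 is proved in Sect. 3. Section 4 characterizes the equality $t^*=t$, and Sect. 5 describes $t^*$ for almost all parameters. The lemmas behind Theorem 1 are proved in the Appendix.

## 2 Preliminaries

The following assumptions are in force throughout.

- (A1) The covariance matrix $\Sigma$ of $\tilde{\mathbf x}$ is positive definite.
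- (A2) $E\exp(\delta\|\mathbf x\|)<\infty$ for some $\delta>0$.
- (A3) $q:R\to(0,1)$ is continuous and nondecreasing.

The predictors may be discrete, continuous or of mixed type. Let $h=\sigma^{-1}\circ q$. We call $q$ *logistic* if $h$ is affine; constants are included. Primes denote derivatives, and $\Pi$ is the $L^2$ projection onto affine functions of the predictors.

By definition, $\beta^*$ minimizes $E[\log(1+e^{\gamma^\top\mathbf x})-q(\beta^\top\mathbf x)\gamma^\top\mathbf x]$ over $\gamma$. Put $M(\gamma)=E[\sigma(\gamma^\top\mathbf x)\mathbf x]$. In expansions of affine functions, the symbols $o(\cdot)$ and $O(\cdot)$ refer to their coefficients.

**Lemma 1** *The map $M$ is a $C^\infty$ diffeomorphism onto an open set. The vector $\beta^*$ exists, depends continuously on $\beta$, and is the unique solution of*

$$E\{[q(\beta^\top\mathbf x)-\sigma(\beta^{*\top}\mathbf x)]\,\mathbf x\}=0.\tag{2}$$

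*If $q$ is differentiable at $a$ and $\beta^\top\mathbf x=a+\epsilon u$ for a fixed affine function $u$ of the predictors, then*

$$\beta^{*\top}\mathbf x=h(a)+\epsilon h'(a)u+o(\epsilon).\tag{3}$$

*Proof* The minimized function has the positive definite Hessian $E[\sigma'(\gamma^\top\mathbf x)\mathbf x\mathbf x^\top]$, which is the derivative of $M$. It is coercive, because $\log(1+e^s)-qs\ge\min(q,1-q)|s|$. This gives the claims up to (2). If $q$ is differentiable at $a$, boundedness gives $|q(a+s)-q(a)|\le C|s|$ for all $s$. Hence

$$E[q(a+\epsilon u)\mathbf x]=M(h(a),0)+\epsilon q'(a)E[u\mathbf x]+o(\epsilon).$$

The derivative of $M$ at $(h(a),0)$ is $\sigma'(h(a))E[\mathbf x\mathbf x^\top]$, and (3) follows. ∎

Expansions such as (3) are familiar from the study of attenuation [11]. We need two more terms.

**Lemma 2** *If, in the setting of (3), $q$ is $C^\infty$ near $a$, then $\beta^{*\top}\mathbf x=h+\epsilon\ell_1+\epsilon^2\ell_2+\epsilon^3\ell_3+O(\epsilon^4)$, where*

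$$\ell_1=h'u,\qquad \ell_2=\tfrac12h''\,\Pi(u^2),\qquad \ell_3=\tfrac16h'''\,\Pi(u^3)+\frac{\sigma''(h)}{2\sigma'(h)}h'h''\,w.\tag{4}$$

*Here $w=\Pi\{u(u^2-\Pi(u^2))\}$, and $h$ and its derivatives are evaluated at $a$.*

*Proof* As $q$ is bounded, the remainder of its cubic Taylor polynomial at $a$ is at most $C|s|^4$ for all increments $s$. So $E[q(a+\epsilon u)\mathbf x]$ has a cubic expansion in $\epsilon$, and by Lemma 1 so has $\beta^*$. Write $h_n=h^{(n)}(a)u^n/n!$. The terms of orders 1 and 2 in (2) give $\ell_1=h_1$ and $\Pi(\ell_2-h_2)=0$. The terms of order 3 give

$$\sigma'(h)\Pi(\ell_3-h_3)+\sigma''(h)\Pi\{h_1(\ell_2-h_2)\}=0.$$

These are the formulas (4). ∎

## 3 Dichotomy for a Single Response Function

Let $V$ be a linear subspace of $R^p$ and $P_V$ the orthogonal projection onto it. Consider the condition

- $(\mathrm R_V)$ $E(\tilde{\mathbf x}\mid P_V\tilde{\mathbf x})$ is an affine function of $P_V\tilde{\mathbf x}$.

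For a line $V$ this is Ruud's condition.

**Theorem 1** *The implication $\tilde\beta\in V\Rightarrow\tilde\beta^*\in V$ holds for all $\beta$ if and only if $q$ is logistic or $(\mathrm R_V)$ holds.*

*More precisely, if $(\mathrm R_V)$ fails, there is a nonzero $\mathbf d\in V$, depending only on $V$ and the law of $\mathbf x$, with the following property. For every nonlogistic $q$, every $\epsilon_0>0$ and either choice of sign, there are $\beta_0\in R$ and $\epsilon\in(0,\epsilon_0)$ such that $\beta=(\beta_0,\pm\epsilon\mathbf d)$ has $\tilde\beta^*\notin V$.*

Sufficiency is the classical result [3, 8, 14]; necessity is new. To prepare its proof, choose a matrix $\Gamma$ whose columns form a basis of $V$ with $\Gamma^\top\Sigma\Gamma=I$, and put $\mathbf z=\Gamma^\top(\tilde{\mathbf x}-E\tilde{\mathbf x})$. The functions $\beta^\top\mathbf x$ with $\tilde\beta\in V$ are exactly the affine functions of $\mathbf z$. In this section and in the Appendix, $\Pi$, $M$ and Lemmas 1 and 2 refer to the predictors $\mathbf z$.

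Suppose that $(\mathrm R_V)$ fails. Then for some $j$

$$r=E(x_j\mid\mathbf z)-\Pi x_j$$

is a nonzero square integrable function of $\mathbf z$, orthogonal to affine functions. It is not orthogonal to all polynomials. Otherwise $E[re^{i\xi^\top\mathbf z}]$, which is real analytic by (A2), would have a zero Taylor series at the origin, and $r$ would vanish.

Let $k\ge2$ be the smallest degree of a polynomial in $\mathbf z$ not orthogonal to $r$. Then the form

$$T(\mathbf b)=E[r(\mathbf b^\top\mathbf z)^k]$$

is nonzero. Fix a maximizer $\mathbf b$ of $|T|$ on the unit sphere and put $u=\mathbf b^\top\mathbf z$. Let $\ell_{a,\epsilon}$ be the affine function of $\mathbf z$ for which $\Pi\{q(a+\epsilon u)-\sigma(\ell_{a,\epsilon})\}=0$. We study the identity

$$E[r\,q(a+\epsilon u)]=E[r\,\sigma(\ell_{a,\epsilon})]\qquad(a\in R,\ 0<\epsilon<\epsilon_0).\tag{5}$$

The next four lemmas, proved in the Appendix, show that only logistic functions satisfy it.

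**Lemma 3** *If (5) holds, then $q$ is locally Lipschitz.*

**Lemma 4** *If (5) holds, then $q$ is real analytic and*

$$q^{(k)}=\sigma^{(k)}(h)\,(h')^k.\tag{6}$$

For $k=2$ this says that $h''=0$. For $k\ge3$, Eq. (6) has a $k$-parameter family of local solutions, while logistic functions have two parameters. A second equation is therefore used.

**Lemma 5** *If (5) holds, then there are constants $c_1,\dots,c_4$ with $c_4\ne0$ such that*

$$\sigma^{(k)}(h)\big[c_1h'h'''+c_2(h'')^2\big]+\Big[c_3\sigma^{(k+1)}(h)+c_4\frac{\sigma^{(k)}(h)\sigma''(h)}{\sigma'(h)}\Big](h')^2h''=0.\tag{7}$$

**Lemma 6** *Let $h:R\to R$ be real analytic and nondecreasing, and let $q=\sigma\circ h$. If (6) and (7) hold with $k\ge2$ and $c_4\neq0$, then $h$ is affine.*

*Proof (Theorem 1)* If $h$ is affine, then $\tilde\beta^*=h'\tilde\beta$. Suppose that $(\mathrm R_V)$ holds and $\tilde\beta\in V$. The residual of the logistic fit on $\mathbf z$ is a function of $\mathbf z$ orthogonal to $E(\mathbf x\mid\mathbf z)$, hence to $\mathbf x$. That fit therefore solves (2), and $\tilde\beta^*\in V$.

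Now let $(\mathrm R_V)$ fail and put $\mathbf d=\Gamma\mathbf b$. Since $-\mathbf b$ also maximizes $|T|$, it suffices to treat the plus sign. Suppose that $\tilde\beta^*\in V$ for all $\beta=(\beta_0,\epsilon\mathbf d)$ with $0<\epsilon<\epsilon_0$. Then $\beta^\top\mathbf x=a+\epsilon u$, where $a$ is arbitrary, and $\beta^{*\top}\mathbf x=\ell_{a,\epsilon}$ by uniqueness of the fit on $\mathbf z$. By (2), the residual $q(a+\epsilon u)-\sigma(\ell_{a,\epsilon})$ is orthogonal to $x_j$ and to $\Pi x_j$. Being a function of $\mathbf z$, it is orthogonal to $r$. This is (5), and Lemmas 3–6 show that $q$ is logistic. ∎

*Remark 1* The intercept must be allowed to vary. Let $x_1$ be uniform on $\{-1,0,1\}$, let $x_2=x_1^2$, and let $q$ be the probit. Then $h$ is odd, so for $\beta=(0,\beta_1,0)$ the logistic fit on $x_1$ is exact, although $E(x_2\mid x_1)$ is not affine. We do not know whether necessity remains true without (A2) or for response functions with jumps.

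## 4 When $t$ and $t^*$ Coincide

Let $\mathbf x_{-j}$ be $\mathbf x$ without $x_j$. We use two conditions.

- $(\mathrm L_j)$ $E(x_j\mid\mathbf x_{-j})$ is an affine function of the remaining predictors.
- (S) $q$ is strictly increasing, or $\tilde{\mathbf x}$ has an almost everywhere positive density.

Condition (S) prevents a nonconstant $q$ from being flat on all the values of the index.

**Theorem 2** *Let $q$ be nonlogistic and fix $j\ge1$. Each of the following statements, required for all $\beta$, is equivalent to $(\mathrm L_j)$:*

- *(a) $\beta_j=0$ implies $\beta_j^*=0$;*
- *(b) $\beta_j\beta_j^*\ge0$.*

*Under (S), so is each of the following:*

- *(c) $\beta_j\ne0$ implies $\beta_j^*\ne0$;*
- *(d) $\operatorname{sign}\beta_j^*=\operatorname{sign}\beta_j$.*

*Proof* Theorem 1 for $V=\{\tilde\beta:\beta_j=0\}$ shows that (a) is equivalent to $(\mathrm L_j)$. By continuity, (b) implies (a).

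Assume $(\mathrm L_j)$ and put $e_j=x_j-E(x_j\mid\mathbf x_{-j})$. This is a linear combination of the coordinates of $\mathbf x$, and it is nonzero by (A1). So (2) gives

$$E(ye_j)=E\operatorname{cov}\{x_j,q(\beta^\top\mathbf x)\mid\mathbf x_{-j}\}=E\operatorname{cov}\{x_j,\sigma(\beta^{*\top}\mathbf x)\mid\mathbf x_{-j}\}.\tag{8}$$

Recall that $\operatorname{cov}(X,f(X))=\frac12E[(X-\bar X)(f(X)-f(\bar X))]$ for an independent copy $\bar X$. Thus the last term in (8) has exactly the sign of $\beta_j^*$. The middle term is zero or has the sign of $\beta_j$, and under (S) it has exactly that sign. This gives (b), and under (S) it gives (d) and hence (c).

Finally assume (S) and (c). Let $\beta_0=0$ and $\|\tilde\beta\|=1$. By (2),

$$\operatorname{cov}\{\beta^\top\mathbf x,\sigma(\beta^{*\top}\mathbf x)\}=\operatorname{cov}\{\beta^\top\mathbf x,q(\beta^\top\mathbf x)\}>0.\tag{9}$$

Hence $\tilde\beta^*$ is not a nonpositive multiple of $\tilde\beta$. The continuous map $\tilde\beta\mapsto\tilde\beta^*/\|\tilde\beta^*\|$ of the unit sphere is therefore homotopic to the identity, and so it is onto. In particular $\beta_j^*$ takes both signs. By (c), its sign is constant on each of the half-spaces $\beta_j>0$ and $\beta_j<0$. The two signs must be opposite, and continuity gives (a). ∎

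The argument through (8) is the usual source of robustness in exposure modelling [12], randomized trials [13] and least squares [1]. Theorem 2 shows that there is no other source. If $q$ is nonlogistic and $(\mathrm L_j)$ fails, then $\beta_j^*\ne0$ on a nonempty relatively open part of the null hypothesis $\beta_j=0$. There the Wald test rejects with probability tending to 1, with or without a sandwich variance estimator.

Let $\hat t$ be the selector of [10], computed from $n$ independent observations. It orders the predictors by the deviances obtained on deleting one of them, and minimizes GIC with penalty $a_n$ per variable over the resulting nested family. Assume that $a_n\to\infty$ and $a_n/n\downarrow0$. Theorem 1 of [10] states that $P(\hat t=t^*)\to1$ when second moments are finite and the Hessian at $\beta^*$ is positive definite. Both hold here, so Theorem 2 gives the following.

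**Corollary 1** *Let $q$ be nonlogistic and assume (S). The following are equivalent:*

1. *$P(\hat t=t)\to1$ for every $\beta$;*
2. *$t^*\subseteq t$ for every $\beta$;*
3. *$t^*\supseteq t$ for every $\beta$;*
4. *$(\mathrm L_j)$ holds for $j=1,\dots,p$.*

The last condition does not involve $q$. It holds for independent predictors with arbitrary marginals, for elliptical vectors, and for Dirichlet or multinomial vectors with one coordinate dropped. It is preserved when independent blocks are joined.

In particular it holds for the independent normal mixtures in the experiments of [10]. For that design $t^*=t$ under each of the monotone response functions $q_1,q_2,q_3,q_5,q_6$ used there. The poor selection reported for the truncated probit thus cannot be due to a difference between $t$ and $t^*$.

Proportionality requires much more than correct selection.

**Corollary 2** *Let $q$ be nonlogistic and $\mathbf b\ne0$. Then $\tilde\beta^*$ is a multiple of $\mathbf b$ for all $\beta=(\beta_0,\epsilon\mathbf b)$ with $\epsilon>0$ if and only if $E(\tilde{\mathbf x}\mid\mathbf b^\top\tilde{\mathbf x})$ is affine. For $p\ge2$, this holds for every $\mathbf b$ if and only if $\tilde{\mathbf x}$ is elliptical.*

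*Proof* The first claim is Theorem 1 for the line spanned by $\mathbf b$. The second follows from Eaton's characterization [4]: a centred vector $\mathbf z$ with identity covariance, in dimension at least two, is spherical if and only if $E(\mathbf z\mid\mathbf b^\top\mathbf z)$ is linear for every $\mathbf b$. ∎

## 5 What Is Chosen Otherwise

For a model $m\subseteq\{0,\dots,p\}$ containing 0 and at least one predictor, let $R^m$ be the space of parameters supported on $m$. "Almost every" refers to Lebesgue measure, so $t=m$ for almost every $\beta\in R^m$. We add one assumption.

- (A4) Either $\mathbf x$ is bounded and $q$ is real analytic, or $\tilde{\mathbf x}$ is a finite mixture of nondegenerate normal laws and $q$ is absolutely continuous.

**Theorem 3** *Let $q$ be nonlogistic and assume (A4). If $E(\mathbf x\mid\mathbf x_m)$ is affine, then $t^*=m$ for almost every $\beta\in R^m$. Otherwise $t^*\supsetneq m$ for almost every $\beta\in R^m$.*

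*Proof* For $f=q$ and $f=\sigma$, the map $\beta\mapsto E[f(\beta^\top\mathbf x)\mathbf x]$ is real analytic on $\{\tilde\beta\ne0\}$. In the bounded case it is analytic everywhere. For a normal component, conditioning on $\beta^\top\mathbf x$ expresses it, with analytic coefficients, through $Ef(\mu+\tau Z)$ and $E[Zf(\mu+\tau Z)]$. Here $Z\sim N(0,1)$, and $\mu,\tau^2$ are the mean and variance of the index. Both expectations are analytic in $(\mu,\tau)$ for $\tau>0$.

In the mixture case (S) holds, so $\tilde\beta\neq0$ implies $\tilde\beta^*\ne0$ as in (9). In both cases the analytic inverse function theorem shows that $\beta^*$ is analytic on $\{\tilde\beta\ne0\}$.

The set $R^m\cap\{\tilde\beta\ne0\}$ is connected, unless $m$ has only one predictor, when it consists of two half-planes. On each component, $\beta_j^*$ is either identically zero or almost everywhere nonzero.

By (A4), there is a point $a$ with $0<h'(a)<\infty$. By (3), no $\beta_j^*$ with $j\in m\setminus\{0\}$ vanishes identically on a component. By Theorem 1, all $\beta_j^*$ with $j\notin m$ vanish if $E(\mathbf x\mid\mathbf x_m)$ is affine. Otherwise each component has a point at which one of them is nonzero. ∎

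In two standard graphical models the added predictors can be named. First let $G$ be a directed acyclic graph on $\{1,\dots,p\}$ and

$$\tilde{\mathbf x}=W\tilde{\mathbf x}+\boldsymbol\varepsilon.\tag{10}$$

The weight $W_{ij}$ is a free parameter if $j\to i$ is an edge, and is zero otherwise. The errors $\varepsilon_j$ are independent and nondegenerate. Let $\operatorname{an}(m)$ consist of $m$ and all ancestors of its elements.

**Theorem 4** *Let $q$ be nonlogistic and let (A4) hold for $\boldsymbol\varepsilon$. Assume that no edge joins two vertices whose errors are both normal. Then $t^*\subseteq\operatorname{an}(m)$ for all $W$ and all $\beta\in R^m$, and $t^*=\operatorname{an}(m)$ for almost every $(W,\beta)$.*

Thus the correct response function selects the direct causes of $y$, and every wrong one generically selects all its causes, direct and indirect. The inclusion is a logistic counterpart of ancestor regression [15, Theorem 1].

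*Proof* Let $S=\operatorname{an}(m)\setminus\{0\}$. The vectors $\mathbf x_S$ and $\boldsymbol\varepsilon_S$ are invertible linear functions of each other, so $E(\mathbf x\mid\mathbf x_S)$ is affine. Theorem 1 gives the inclusion.

Put $\gamma=(I-W^\top)^{-1}\tilde\beta$, so that $\tilde\beta^\top\tilde{\mathbf x}=\gamma^\top\boldsymbol\varepsilon$. Let $\gamma^*$ be the slope vector of the logistic fit on $\boldsymbol\varepsilon$. It depends only on $(\beta_0,\gamma)$, and $\tilde\beta^*=(I-W^\top)\gamma^*$. Hence $\beta^*$ is analytic in $(W,\beta)$ for $\tilde\beta\neq0$. As before, it suffices to show that no $\beta_j^*$ with $j\in S$ vanishes identically on a component. For $j\in m$ this follows from (3).

Suppose that it does vanish for some $j\in S\setminus m$. Take a directed path $j=i_0\to i_1\to\dots\to i_l\in m$. Set to zero all other weights and all slopes except $\beta_{i_l}$. Then

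$$\gamma_{i_l}=\beta_{i_l},\qquad \gamma_{i_{\nu-1}}=W_{i_\nu i_{\nu-1}}\gamma_{i_\nu},\qquad 0=\beta_j^*=\gamma_j^*-W_{i_1j}\gamma_{i_1}^*,$$

and consequently

$$\gamma_{i_1}\gamma_j^*=\gamma_j\gamma_{i_1}^*.\tag{11}$$

The coordinates of $\gamma$ on the path are arbitrary nonzero numbers, except that the sign of the last may be prescribed. By continuity, (11) holds for every $\beta_0$ and for all $\gamma$ in some closed half-plane of the vectors supported on $\{j,i_1\}$.

For such $\gamma$, independence implies that $\gamma^*$ is the fit on $(\varepsilon_j,\varepsilon_{i_1})$ alone. The half-plane contains a half-line of every line through the origin. By Corollary 2, $(\varepsilon_j,\varepsilon_{i_1})$ is elliptical. By Maxwell's theorem an elliptical vector with independent coordinates is normal, contrary to the assumption. ∎

Next let $G$ be undirected and let $\tilde{\mathbf x}\in\{0,1\}^p$ follow the Ising model

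$$P(\tilde{\mathbf x})\propto\exp\Big(\sum_i\theta_ix_i+\sum_{\{i,j\}\in G}\theta_{ij}x_ix_j\Big).$$

Let $\operatorname{path}(m)$ consist of $m$ and all vertices on self-avoiding paths which join two distinct predictors of $m$.

**Theorem 5** *Let $q$ be real analytic and nonlogistic. Then $t^*\subseteq\operatorname{path}(m)$ for all $\theta$ and all $\beta\in R^m$, and $t^*=\operatorname{path}(m)$ for almost every $(\theta,\beta)$.*

For a binary Markov chain, the whole stretch between the outermost true predictors is selected. On a 2-connected graph, two true predictors are enough for every variable to be selected.

*Proof* Add to $G$ a vertex 0 joined to the predictors of $m$. Then $\operatorname{path}(m)$ is the vertex set of the union $H$ of the blocks (maximal 2-connected subgraphs and bridges) containing 0.

A connected component of the complement of $H$ has at most one neighbour in $H$. Indeed, two neighbours would give a cycle containing an edge of $H$ and a vertex outside $H$, whereas every cycle lies in a single block. By the Markov property, each $E(x_j\mid\mathbf x_{\operatorname{path}(m)})$ depends on at most one binary variable, so it is affine. Theorem 1 gives the inclusion.

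The projection is analytic in $(\theta,\beta)$. By (3), it remains to find, for each $j\in\operatorname{path}(m)\setminus m$, one parameter with $\beta_j^*\ne0$. Take a self-avoiding path through $j$ with ends $i,i'\in m$, and let $j_-,j_+$ be the neighbours of $j$ on it. Put the interactions on this path equal to 1, and all other entries of $\theta$ equal to 0.

Let $e$ be the residual of the linear projection of $x_j$ on $1,x_{j_-},x_{j_+}$. The function $E(x_j\mid\mathbf x_{-j})=\sigma(x_{j_-}+x_{j_+})$ is not affine, because $\sigma(0)+\sigma(2)<2\sigma(1)$. Hence $E(ex_{j_-}x_{j_+})\ne0$.

Given $(x_{j_-},x_j,x_{j_+})$, the two arms of the path are independent. The conditional mean of each variable on an arm is a nonconstant affine function of the corresponding $x_{j_\pm}$. Variables off the path are independent of it. Thus $e$ is orthogonal to $\mathbf x_{-j}$, and $E(ex_ix_{i'})\ne0$. Lemma 2 with $u=x_i+x_{i'}$ now gives

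$$\beta_j^*=\epsilon^2h''(a)\frac{E(ex_ix_{i'})}{Ee^2}+O(\epsilon^3).$$

This is nonzero for small $\epsilon>0$ if $a$ is chosen with $h''(a)\ne0$. ∎

## Appendix A: Proofs of Auxiliary Lemmas

We keep the notation of Sect. 3. Constants $C$ may change from line to line and do not depend on $\epsilon$. Put

$$N(a,\epsilon)=E[rq(a+\epsilon u)],\qquad \Omega(a,\epsilon)=E\big[(1+\|\mathbf z\|)\,|q(a+\epsilon u)-q(a)|\big].$$

By (A3), $q$ is uniformly continuous, so $\Omega(a,\epsilon)\to0$ uniformly in $a$. Let $K$ be a compact interval. The map $M^{-1}$ is Lipschitz near the segment $\{M(h(a),0):a\in K\}$. Hence, for $a\in K$ and small $\epsilon$,

$$\text{the coefficients of }\ell_{a,\epsilon}-h(a)\text{ are bounded by }C\,\Omega(a,\epsilon).\tag{12}$$

As $r$ is orthogonal to affine functions and $\sigma''$ is bounded, (5) and (12) give, for the same $a$ and $\epsilon$,

$$|N(a,\epsilon)|\le C\,\Omega(a,\epsilon)^2.\tag{13}$$

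### A.1 Proof of Lemma 3

We use a Littlewood-Paley decomposition. Write $f_\epsilon(s)=\epsilon^{-1}f(s/\epsilon)$ and $\hat f(\xi)=\int e^{-i\xi s}f(s)\,ds$. The smooth function

$$\varphi(\xi)=E[re^{i\xi u}]=T(\mathbf b)(i\xi)^k/k!+O(|\xi|^{k+1})$$

has no zeros in $0<|\xi|\le4c$, for some $c>0$. Choose Schwartz functions $\chi,\psi,\zeta$ as follows:

- $\chi$ is real, $\hat\chi=1$ on $[-c,c]$, and $\hat\chi=0$ outside $[-2c,2c]$;
- $\hat\psi(\xi)=[\hat\chi(\xi/2)-\hat\chi(\xi)]/\varphi(\xi)$ for $c\le|\xi|\le4c$, and $\hat\psi=0$ elsewhere;
- $\zeta\ge0$, $\zeta\ge1$ on $[-1,1]$, and $\hat\zeta=0$ outside $[-c,c]$.

For $\zeta$ one can take a dilated and rescaled square of a real band-limited function. Let $g(\cdot,\epsilon)=(\chi_\epsilon*q)'$. Comparing the Fourier transforms of the convolution kernels, we get

$$g(\cdot,\epsilon/2)-g(\cdot,\epsilon)=\epsilon^{-1}(\psi')_\epsilon*N(\cdot,\epsilon).\tag{14}$$

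Since $dq$ is a nonnegative measure and $\zeta*\chi=\zeta$, we also have

$$q(a+\epsilon)-q(a-\epsilon)\le\epsilon\,(\zeta_\epsilon*dq)(a)=\epsilon\,(\zeta_\epsilon*g(\cdot,\epsilon))(a).\tag{15}$$

Fix $A>0$, take $K=[-A-1,A+1]$, and put

$$L(\epsilon)=1+\sup\{|g(a,\epsilon)|:|a|\le A+\sqrt\epsilon\}.$$

On the whole line, $|g|\le C/\epsilon$ and $|N|\le E|r|$. So in (14) and (15), the part of a convolution coming from distances larger than a fixed multiple of $\sqrt\epsilon$ is smaller than any power of $\epsilon$.

For $|a|\le A+0.9\sqrt\epsilon$, (15) therefore gives $q(a+\epsilon)-q(a-\epsilon)\le C\epsilon L(\epsilon)$. Now let $|a|\le A+0.8\sqrt\epsilon$. On the event $|\epsilon u|\le0.1\sqrt\epsilon$, summing these increments gives

$$|q(a+\epsilon u)-q(a)|\le C\epsilon L(\epsilon)(1+|u|).$$

The complementary event contributes $O(\epsilon)$ to $\Omega$, by (A2). Hence $\Omega(a,\epsilon)\le C\epsilon L(\epsilon)$, and $|N(a,\epsilon)|\le C\epsilon^2L(\epsilon)^2$ by (13). As $\sqrt{1/2}<0.8$, (14) yields

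$$L(\epsilon/2)\le L(\epsilon)\{1+C\epsilon L(\epsilon)\}.\tag{16}$$

By uniform continuity, $\epsilon g(a,\epsilon)=\int\chi'(s)[q(a-\epsilon s)-q(a)]\,ds\to0$ uniformly in $a$. Thus $\lambda_n=2^{-n}L(2^{-n})\to0$. By (16), $\lambda_{n+1}\le\frac34\lambda_n$ for large $n$. The product $\prod(1+C\lambda_n)$ is then finite, and (16) shows that $L(2^{-n})$ is bounded. Since $\chi_\epsilon*q\to q$, the function $q$ is Lipschitz on $[-A,A]$. ∎

### A.2 Proof of Lemma 4

By Lemma 3 and boundedness of $q$, we have $\Omega(a,\epsilon)\le C\epsilon$ for $a\in K$. Expand $\sigma$ around $h(a)$. Powers of $\ell_{a,\epsilon}-h(a)$ of degree less than $k$ are orthogonal to $r$. By (12), uniformly on $K$,

$$E[r\sigma(\ell_{a,\epsilon})]=\frac{\sigma^{(k)}(h(a))}{k!}E[r(\ell_{a,\epsilon}-h(a))^k]+O(\epsilon^{k+1}).$$

By (3), this expression divided by $\epsilon^k$ tends to $T(\mathbf b)\sigma^{(k)}(h)(h')^k/k!$ almost everywhere. By (12), the convergence is bounded on $K$.

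For a smooth compactly supported $f$, Taylor's formula in $L^1(R)$ gives

$$\int f(a)N(a,\epsilon)\,da=\int q(a)E[rf(a-\epsilon u)]\,da=\frac{(-\epsilon)^kT(\mathbf b)}{k!}\int qf^{(k)}+O(\epsilon^{k+1}).$$

Since $T(\mathbf b)\neq0$, (5) implies (6) in the sense of distributions. The right side of (6) is locally bounded, so $q\in C^{k-1}$. As $k\geq2$, the right side is then continuous. Thus $q$ is a classical solution of an equation $q^{(k)}=F(q,q')$ with $F$ analytic on $(0,1)\times R$, and such solutions are real analytic. ∎

### A.3 Proof of Lemma 5

If $h$ is constant there is nothing to prove. Otherwise compare the coefficients of $\epsilon^{k+2}$ in (5), using Lemma 2. With $\tau=E[ru^{k+2}]/(k+2)!$, and with derivatives of $\sigma$ evaluated at $h$, we obtain

$$\tau q^{(k+2)}=\tau\sigma^{(k+2)}(h')^{k+2}+\frac{\sigma^{(k+1)}}{k!}E[r\ell_1^k\ell_2]+\frac{\sigma^{(k)}}{(k-1)!}E[r\ell_1^{k-1}\ell_3]+\frac{\sigma^{(k)}}{2(k-2)!}E[r\ell_1^{k-2}\ell_2^2].$$

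Differentiating (6) twice gives

$$q^{(k+2)}=\sigma^{(k+2)}(h')^{k+2}+(2k+1)\sigma^{(k+1)}(h')^kh''+k\sigma^{(k)}(h')^{k-2}\big[(k-1)(h'')^2+h'h'''\big].$$

Substitute this and (4), and cancel $(h')^{k-2}$, whose zeros are isolated. The result is (7) with

$$c_1=k\tau-\frac{E[ru^{k-1}\Pi(u^3)]}{6(k-1)!},\qquad c_2=k(k-1)\tau-\frac{E[ru^{k-2}(\Pi(u^2))^2]}{8(k-2)!},$$

$$c_3=(2k+1)\tau-\frac{E[ru^k\Pi(u^2)]}{2\cdot k!},\qquad c_4=-\frac{E[ru^{k-1}w]}{2(k-1)!}.$$

It remains to show that $c_4\neq0$, and this is where the choice of $\mathbf b$ is used. The Lagrange condition for an extremum of $T$ on the sphere reads $E[ru^{k-1}\mathbf z]=T(\mathbf b)\mathbf b$. Also $E[ru^{k-1}]=0$. As $\mathbf z$ is standardized, it follows that $E[ru^{k-1}f]=T(\mathbf b)E[uf]$ for every affine $f$. In particular,

$$E[ru^{k-1}w]=T(\mathbf b)\,E[u^2(u^2-\Pi(u^2))]=T(\mathbf b)\,E[(u^2-\Pi(u^2))^2].$$

If the last expectation were zero, $u^k=u^{k-2}\Pi(u^2)$ would almost surely equal a polynomial of degree less than $k$. That would give $T(\mathbf b)=0$. Hence $c_4\ne0$. ∎

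### A.4 Proof of Lemma 6

Suppose that $h$ is not affine. Then it is strictly increasing and $h''\not\equiv0$. We derive a contradiction as $a\to-\infty$.

*Step 1: the left tail.* The ratio $\sigma^{(k)}/\sigma'$ is a nonzero polynomial in $\sigma$, so it is bounded and has finitely many zeros. By (6), $q^{(k)}$ does not change sign on some half-line $(-\infty,a_0]$ with $a_0<0$.

It follows successively that $q^{(k-1)},\dots,q'$ are monotone near $-\infty$. Their limits are zero because $q$ is bounded. Integrating from $-\infty$, we see that $q',\dots,q^{(k)}$ have a common sign on $(-\infty,a_0]$. In particular $q'$ is positive and nondecreasing there.

By (6), $q^{(k)}\le Cq'(h')^{k-1}$. For $a\le a_0$ this gives

$$q(a)-q(-\infty)=\int_{-\infty}^a\frac{(a-v)^{k-1}}{(k-1)!}q^{(k)}(v)\,dv\le C\sup_{v\le a}\{|v|h'(v)\}^{k-1}\,[q(a)-q(-\infty)].$$

Therefore

$$|a|h'(a)\not\to0\quad\text{as }a\to-\infty.\tag{17}$$

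If $h(-\infty)$ were finite, then $h'\le Cq'$ on the half-line. Monotonicity of $q'$ gives $|a|q'(a)\le2[q(a/2)-q(a)]\to0$, contradicting (17). Hence $h(-\infty)=-\infty$.

*Step 2: a first-order equation.* Use $s=h(a)$ as the variable on a left half-line, and denote $d/ds$ by a dot. Put $\rho=h''/(h')^2$. This function is analytic and not identically zero, and $h'''/(h')^3=\dot\rho+2\rho^2$. Equation (7) becomes

$$c_1\dot\rho+(2c_1+c_2)\rho^2+\Phi\rho=0,\qquad \Phi=c_3\frac{\sigma^{(k+1)}}{\sigma^{(k)}}+c_4\frac{\sigma''}{\sigma'}.$$

Call a function *regular* if near $-\infty$ it is a convergent power series in $e^s$. Ratios of derivatives of $\sigma$ are regular with limit 1, so $\Phi$ is regular.

The function $\Phi$ is rational in $e^s$ and is not identically zero. For $c_3=0$ this follows from $c_4\neq0$. For $c_3\ne0$, it has a pole at a real zero of $\sigma^{(k)}$. Such a zero exists because $\sigma^{(k-1)}$ vanishes at $\pm\infty$.

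If $c_1=0$, then $c_2\rho=-\Phi$. So $c_2\neq0$, the function $\rho$ is regular, and so is $\dot\rho/\rho$. Whether or not $c_1=0$, we conclude that

$$\dot\rho=\rho\,(f+\mu\rho)\tag{18}$$

on a half-line $s\le s_0$, with $f$ regular and $\mu$ constant.

By uniqueness for (18), $\rho$ has no zeros there. Let $\lambda=f(-\infty)$ and $\Psi(s)=\exp\int_{s_0}^sf$, so that $\Psi(s)e^{-\lambda s}$ has a finite positive limit. Solving (18), we get

$$\rho(s)=\Psi(s)\Big/\Big(c_0+\mu\int_s^{s_0}\Psi\Big).$$

Thus $\rho$ has a limit $\rho_\infty\in[-\infty,\infty]$ at $-\infty$. This is immediate for $\mu=0$. For $\mu\neq0$, the limit is $-\lambda/\mu$ if $\lambda<0$, or if $\lambda>0$ and the denominator tends to zero. In the remaining cases it is 0.

Since $(1/h')'=-\rho(h)$, we have $1/(|a|h'(a))\to\rho_\infty$. Positivity of $h'$ and (17) give $0\le\rho_\infty<\infty$. By (18), $\dot\rho/\rho$ has a finite limit $\kappa$. Moreover $\kappa\ge0$, since otherwise $|\rho|\to\infty$ as $s\to-\infty$.

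*Step 3: a positive recursion.* Repeated differentiation of $q=\sigma(h)$ gives

$$q^{(n)}=(h')^n\big[\sigma^{(n)}+\sigma'\rho\,G_n\big],$$

where $G_1=0$ and

$$G_{n+1}=\dot G_n+\Big(\frac{\sigma''}{\sigma'}+\frac{\dot\rho}{\rho}+n\rho\Big)G_n+n\frac{\sigma^{(n)}}{\sigma'}.$$

By (18), polynomials in $\rho$ with regular coefficients form a ring closed under differentiation. This ring contains every $G_n$, and all its elements have finite limits at $-\infty$. As both $G_n$ and $\dot G_n$ converge, $\dot G_n\to0$. The limits $g_n$ of $G_n$ therefore satisfy

$$g_1=0,\qquad g_{n+1}=(1+\kappa+n\rho_\infty)g_n+n.$$

Hence $g_k\ge k-1>0$. But (6) says that $\rho G_k\equiv0$, and $\rho$ has no zeros. This contradiction proves the lemma. ∎
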